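# On the Gap Between $\mathcal H_\infty$-norm Estimation and Identification for Multivariable FIR Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a finite impulse response (FIR) system $G$ of degree $r$, with $d$ inputs, $d$ outputs and $\|G\|_\infty\le1$, we ask how many timesteps of adaptive experiments are needed to estimate $\|G\|_\infty$ to within $\varepsilon$. We consider reciprocal systems, for which time reversal gives access to the adjoint. When the noise is polynomially small, one can identify $G$ in $(r+1)d$ timesteps, or run an accelerated power method on a Toeplitz section for about $r/\varepsilon$ timesteps. We prove that no algorithm beats the better of these two by more than logarithmic factors. Specifically, with inputs of norm at most one and Gaussian output noise of standard deviation $\sigma\le1$, every algorithm needs $\Omega(r\min\{d/\Lambda,1/\varepsilon\})$ timesteps, where $\Lambda=\min\{r,\log(3rd/\sigma)\}$. Hence once $\varepsilon\le1/d$, estimating the norm takes as long as measuring the whole impulse response, up to a factor $O(\Lambda)$. For two-tap filters this factor is a constant, even without noise.

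## 1 Introduction

Many robust stability tests require only one number about a plant $G$, its $\mathcal H_\infty$-norm. A plant with $d$ channels and memory $r$ has on the order of $rd^2$ parameters, so it is natural to hope that this number can be measured much faster than a model can be fit.

Wahlberg et al. [2] gave a way to measure it without a model. They use time-reversed experiments to run the power method on the finite section $T_n(G)$ of the convolution operator. Tu, Boczar and Recht [1] showed that the length $n$ must grow like $\sqrt{\|G\|_\infty/\varepsilon}$, and hence that at high signal-to-noise ratio the method can need arbitrarily more timesteps than identification. They asked whether the gap between the two tasks is due to the algorithm or to the information available.

This paper answers the question for multivariable reciprocal FIR systems at high signal-to-noise ratio. Normalize so that $\|G\|_\infty\le1$. If the noise level is a sufficiently large fixed power of $\varepsilon/(rd)$, we prove that the optimal number of timesteps is
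$$
r\cdot\min\{d,\;1/\varepsilon\}
$$
up to logarithmic factors. No relation between $r$, $d$ and $\varepsilon$ is assumed. The term $rd$ is the cost of identification. The term $r/\varepsilon$ is the section length $r/\sqrt\varepsilon$ times the iteration count $1/\sqrt\varepsilon$ of an accelerated power method. Our main result is the lower bound, which holds for all adaptive randomized algorithms.

Thus the cost of long sections found in [1] cannot be designed away. Up to logarithms, every algorithm pays it until identification becomes the cheaper option, at $\varepsilon\approx1/d$. For a static matrix, the corresponding crossover is at $\varepsilon\approx1/d^2$.

## 2 Related Work

The time-reversal method of [2] is analyzed asymptotically by Rojas et al. [3], and multivariable versions appear in [4, 5]. The $1/n^2$ convergence of Toeplitz sections is treated by Böttcher and Grudsky [6] and quantified in [1]. For scalar FIR systems, Tu, Boczar and Recht [7] prove that norm estimation saves at most a factor $\log r$ over identification in the number of noisy experiments. Their lower bound is proportional to the noise variance, so it vanishes in the regime studied here.

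For $r=0$, the problem is to estimate a spectral norm from matrix-vector products. The Lanczos method uses $O(\varepsilon^{-1/2}\log d)$ products [8]. Simchowitz et al. [9] prove a matching bound for eigenvector computation in high dimension, and Braverman et al. [10] prove the lower bound $\Omega(\min\{d,\varepsilon^{-1/2}\})$. The latter is the closest result to ours. At $\varepsilon=1/d$ it gives $\sqrt d$, where we obtain $rd/\Lambda$. Chen and Urschel [11] show that a Krylov subspace may need dimension $1/\varepsilon$ to approximate a numerical range, and Halikias et al. [12] study the limits of algorithms without the adjoint. Our bound allows the adjoint and does not restrict the algorithm.

Our proof borrows three ideas. The observation that a Wishart matrix keeps a fresh Wishart corner after adaptive queries is from [10]. Hiding a planted direction in a random matrix follows [9]. Proposition A.1 is a quantitative real analogue of the subspace designs of Guruswami and Xing [13]. The new step is to show that many planted problems can share one Wishart matrix, and that their costs add up even when a constant fraction of the matrix is read.

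## 3 Notation

A system of degree at most $r$ with $d$ channels is $G(z)=\sum_{t=0}^rG_tz^{-t}$ with taps $G_t\in\mathbb R^{d\times d}$. Its norm is $\|G\|_\infty=\max_{|z|=1}\|G(z)\|$, where $\|\cdot\|$ is the Euclidean or operator norm. We write $T_n(G)=(G_{s-t})_{s,t=0}^{n-1}$, with missing taps equal to zero. The system is *reciprocal* if every tap is symmetric. The letters $c,C$ denote positive universal constants that may change from line to line.

## 4 Results

At each timestep, an algorithm chooses an input $u_t\in\mathbb R^d$ with $\|u_t\|\le1$ and observes
$$
y_t=\sum_{s=0}^rG_su_{t-s}+\xi_t,\qquad \xi_t\sim\mathcal N(0,\sigma^2I)\ \text{ independently}.
$$
The input may depend on all past observations and on private randomness. The system starts at rest and may be reset to rest at any time for free. Let $N(r,d,\varepsilon,\sigma)$ be the least total number of timesteps with which some algorithm estimates $\|G\|_\infty$ to within $\varepsilon$, with probability at least $2/3$, for every reciprocal $G$ of degree at most $r$ with $d$ channels and $\|G\|_\infty\le1$.

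**Theorem 1 (Main Result).** *Let $r,d\ge1$, $\varepsilon\in(0,1/4]$ and $\sigma\in[0,1]$. Put $\Lambda=\min\{r,\log(3rd/\sigma)\}$, with $\Lambda=r$ if $\sigma=0$. Then*
$$
N(r,d,\varepsilon,\sigma)\;\ge\;c\,r\,\min\left\{\frac d\Lambda,\;\frac1\varepsilon\right\}.
$$

The noise enters only through a logarithm, and with exact observations the bound is $c\min\{d,r/\varepsilon\}$. If the prior bound on $\|G\|_\infty$ is $B$ rather than one, replace $\varepsilon$ and $\sigma$ by $\varepsilon/B$ and $\sigma/B$.

Since the hard instances are reciprocal, the theorem also applies to general plants, even if experiments on the transposed plant $G^{\mathsf T}$ are allowed. Conversely, such a plant can be replaced by the reciprocal system
$$
\begin{bmatrix}0&G\\G^{\mathsf T}&0\end{bmatrix},\tag{1}
$$
which has the same norm.

### 4.1 Proof of Theorem 1

We begin with a testing problem for a static matrix, on which the rest of the argument depends. A *query* to $W$ returns $Wx$ for a chosen vector $x$.

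**Lemma 2.** *There are universal constants $\beta\in(0,1/100]$, $c_0>0$ and $k_0$ with the following property. Let $p\ge k\ge k_0$ be integers, and put $m=kp$ and $q=4p$. For a positive definite $m\times m$ matrix $W$, let $Z$ be $q$ times the top left $p\times p$ block of $W^{-1}$. There are matrices $U_1,\dots,U_p\in\mathbb R^{p\times\nu}$ with orthonormal columns, and two laws $P_0,P_1$ for $W$, such that:*

1. *(Separation) Under either law, with probability at least $0.99$,*
$$
\|W\|\le9m,\qquad\|W^{-1}\|\le120\,m/q^2,\qquad\|Z\|\le120,
$$
*and $\max_j\|U_j^{\mathsf T}ZU_j\|$ is at most $1+\beta/2$ in the case of $P_0$ and at least $1+2\beta$ in the case of $P_1$.*

2. *(Indistinguishability) For every randomized algorithm making at most $c_0m$ adaptive queries, the laws of its output under $P_0$ and $P_1$ are within $0.1$ in total variation.*

*Proof.* See the appendix. ∎

The intuition is that one product with $Z$ costs about $k$ queries to $W$, and that the $p$ subspaces must be examined more or less separately. Our next step is to build a system that examines one subspace at each of $p$ frequencies.

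**Lemma 3.** *There are universal constants $c_1,C_1>0$ such that for all $r\ge1$, $d\ge C_1$ and $0<\varepsilon\le1/C_1$, there is a family of reciprocal systems $G_W$, of degree at most $r$ with $d$ channels and indexed by symmetric matrices $W$, with these properties:*

1. *Only the zeroth tap depends on $W$, and its product with a vector can be computed from four queries to $W$.*

2. *Any algorithm that estimates $\|G_W\|_\infty$ to within $\varepsilon$ with probability at least $0.65$, whenever $\|G_W\|_\infty\le1$, needs at least $c_1\min\{d,r/\varepsilon\}$ queries to $W$.*

*Proof.* Put $\delta=\beta/2000$ and
$$
k=\Big\lfloor\min\Big\{\sqrt{\tfrac{\beta\delta}{100\varepsilon}},\sqrt{\tfrac d8}\Big\}\Big\rfloor,\qquad
b=\min\Big\{\Big\lfloor\tfrac{r+2}3\Big\rfloor,\Big\lfloor\tfrac d{8k^2}\Big\rfloor\Big\},\qquad p=kb,\qquad\lambda=\frac\delta{k^2}.
$$
For $C_1$ large we have $k\ge k_0$ and $k^{-2}\le\beta/10$. With $m=k^2b$, we also have $8m\le d$, $3b-2\le r$, $\varepsilon\le\beta\lambda/100$ and $m\ge c\min\{d,r/\varepsilon\}$. All estimates below are made on the event in part 1 of Lemma 2.

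*The static part.* Let $S=\operatorname{diag}(k^{-1/2}I_p,I_{m-p})$, and define
$$
h=\frac{SWS}{9m},\qquad A=I-\frac h2,\qquad M=(1+\lambda)I-A^2=\lambda I+h-\frac{h^2}4 .
$$
Then $0\prec h\preceq I$ and $M\succeq\lambda I$. The top left block of $h^{-1}$ is $\frac94k^2Z$. Adding the norms of the two diagonal blocks gives
$$
\|h^{-1}\|\le\tfrac94k^2\|Z\|+9m\|W^{-1}\|\le340k^2 .
$$
Comparing eigenvalues,
$$
(1-340\delta)\,h^{-1}\preceq M^{-1}\preceq h^{-1}+\tfrac13I .
$$
Let $D_j=\frac23(\delta(1+\beta))^{-1/2}\,[\,U_j^{\mathsf T}\ \ 0\,]\in\mathbb R^{\nu\times m}$, so that $\lambda D_jh^{-1}D_j^{\mathsf T}=U_j^{\mathsf T}ZU_j/(1+\beta)$. The quantity $\kappa=\lambda\max_j\|D_jM^{-1}D_j^{\mathsf T}\|$ therefore satisfies
$$
\kappa\le1-\beta/4\ \text{ under }P_0,\qquad\kappa\ge1+\beta/2\ \text{ under }P_1.\tag{2}
$$

*The filter bank.* Let $\omega_j=e^{2\pi ij/p}$ and $f(x)=(1+x+\dots+x^{b-1})/b$. For each $k$th root of unity $a$, define
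$$
\psi_a(z)=\frac{1+az^{-b}}2,\qquad D^a(z)=\sum_{j:\ \omega_j^b=a}f(\omega_j/z)^2D_j .
$$
If $\omega_j^b=a$, then $\psi_a(\omega_j)=1$ and $D^a(\omega_j)=D_j$. For $|z|=1$, Parseval's identity shows that the $b$ numbers $|f(\omega_j/z)|^2$ in this sum add to one. Hence
$$
\|D^a(z)x_0\|^2\le\max_j\|D_jx_0\|^2\le\frac\kappa\lambda\,x_0^*Mx_0.\tag{3}
$$
Define a complex system $F$ of degree at most $3b-2$, acting on $x=(x_0,(x_a)_a)\in\mathbb C^{m+k\nu}$, by
$$
F(z)x=\Big(Ax_0,\ \big(\psi_a(z)\,(x_a+\lambda D^a(z)x_0)\big)_a\Big).
$$
Note that $\|F\|_\infty\le1+\lambda\sqrt k\max_j\|D_j\|\le2$.

*The norm under $P_0$.* Fix $|z|=1$ and write $\rho_a=|\psi_a(z)|^2=\cos^2t_a$. The angles $t_a$ are spaced $\pi/k$ apart modulo $\pi$. In the next sum, bound the term whose angle is nearest to zero by $1/\lambda$, and the others by $\cot^2t_a$:
$$
\sum_a\frac{\rho_a}{1+\lambda-\rho_a}\le\frac1\lambda+2\sum_{l\ge1}\frac{k^2}{\pi^2(l-1/2)^2}=\frac{1+\delta}\lambda.\tag{4}
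$$
For $\rho\in[0,1]$ and any vectors $u,w$, completing the square gives
$$
\rho\|u+w\|^2-(1+\lambda)\|u\|^2\le\frac{(1+\lambda)\rho}{1+\lambda-\rho}\|w\|^2 .
$$
Apply this to each block and use (2), (3) and (4):
$$
\|F(z)x\|^2-(1+\lambda)\|x\|^2\le\big[(1+\lambda)(1+\delta)\kappa-1\big]\,x_0^*Mx_0\le0 .
$$
Thus $\|F\|_\infty^2\le1+\lambda$.

*The norm under $P_1$.* Choose $j$ and $x_0\ne0$ with $\lambda\|D_jx_0\|^2=\kappa\,x_0^*Mx_0$. Put $x_a=D_jx_0$ for $a=\omega_j^b$, and set the other blocks to zero. Then
$$
\|F(\omega_j)x\|^2-(1+\lambda)\|x\|^2\ge(\kappa-1)\,x_0^*Mx_0,\qquad\lambda\|x\|^2\le(\kappa+1)\,x_0^*Mx_0 .
$$
By (2), $\|F\|_\infty^2\ge1+\lambda+\beta\lambda/5$.

*The real system.* Replace each tap $X+iY$ of $F$ by $\left[\begin{smallmatrix}X&-Y\\Y&X\end{smallmatrix}\right]$ and then apply (1). Neither step changes the norm. Divide by two, pad with zero channels, and call the result $G_W$. It depends on $W$ only through four copies of $A$ in the zeroth tap, which proves part 1.

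On our event, $\|G_W\|_\infty\le1$, and its possible values under the two laws are separated by at least $\beta\lambda/40>2\varepsilon$. An estimator as in part 2 would therefore identify each law with probability at least $0.99\cdot0.65>0.55$. By Lemma 2, it makes more than $c_0m$ queries. ∎

Lemma 3 allows the algorithm a new query at every timestep, so it cannot give a bound larger than $d$. To go further, we hide $G_W$ behind a narrow low-pass filter.

**Lemma 4.** *For integers $J,L\ge1$, put $\gamma=8JL\,4^{-J}$. There is a real scalar FIR filter $\phi$ of degree at most $16JL$ such that $\|\phi\|_\infty\le1$, $|\phi(e^{i\theta})|\ge1-\gamma$ for $|\theta|\le\pi/(2L)$, and $|\phi(e^{i\theta})|\le\gamma$ for $\pi/L\le|\theta|\le\pi$.*

*Proof.* Let $P(\theta)=\big(\frac1{8L}\sum_{t=0}^{8L-1}e^{it\theta}\big)^J$. It has at most $8JL$ coefficients and they sum to one, so the mean of $|P|^2$ is at least $1/(8JL)$. Also $|P|^2\le4^{-J}$ for $\pi/(4L)\le|\theta|\le\pi$. The probability density proportional to $|P|^2$ therefore puts mass at most $\gamma$ on that set. Convolve this density with the indicator of $|\theta|\le3\pi/(4L)$, and delay the resulting real even trigonometric polynomial to make it causal. ∎

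*Proof of Theorem 1.* The systems $0$ and $z^{-r}I$ cannot be told apart in $r$ timesteps, so $N>r$. We may thus assume that $d$ and $1/\varepsilon$ exceed $2C_1$. We may also assume $\varepsilon\ge1/d$, since decreasing $\varepsilon$ below $1/d$ does not change the claimed bound. Finally, assume $N\le rd$, as otherwise there is nothing to prove.

One timestep of $G_W$ can be simulated with four queries, so Lemma 3 gives $4N\ge c_1\min\{d,r/\varepsilon\}$. This proves the theorem if $\sigma=0$. For $\sigma>0$, put $J=\lceil5\log(3rd/\sigma)\rceil$. If $r<34J$, then $r\le204\Lambda$ and the same bound suffices.

Otherwise put $L=\lfloor r/(34J)\rfloor$. Take the family of Lemma 3 with degree $J$ and accuracy $2\varepsilon$, and define the reciprocal system
$$
\widetilde G_W(z)=\phi(z)\,G_W(z^{2L})\,\phi(z),
$$
whose degree is at most $34JL\le r$. Suppose $\|G_W\|_\infty\le1$. We have $\gamma\le r\,(\sigma/(3rd))^6$, and in particular $2\gamma\le\varepsilon$. As $\theta$ ranges over $|\theta|\le\pi/(2L)$, the point $e^{2iL\theta}$ covers the circle. Hence
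$$
\|G_W\|_\infty-\varepsilon\le\|\widetilde G_W\|_\infty\le\|G_W\|_\infty .
$$

To simulate $\widetilde G_W$, insert a sampler after the input-side copy of $\phi$. At time $t=0,1,\dots$ since the last reset, the sampler multiplies the signal by
$$
L\cdot\mathbf 1\{L\text{ divides }t+1\}=\sum_{a=0}^{L-1}e^{2\pi ia(t+1)/L}.
$$
The sampled system is causal. In $N$ timesteps, at most $N/L$ nonzero vectors pass the sampler, so the sampled system can be simulated with $4N/L$ queries.

The term $a=0$ reproduces $\widetilde G_W$. Every other term has $\ell^2$-gain at most
$$
\sup_\theta\big|\phi(e^{i\theta})\,\phi(e^{i(\theta-2\pi a/L)})\big|\le\gamma,
$$
because one of the two frequencies is at distance at least $\pi/L$ from zero. Thus, for every sequence of inputs and resets, the noiseless outputs of the two systems differ by at most $L\gamma\sqrt N$ in $\ell^2$. By the chain rule for relative entropy and Pinsker's inequality, the noisy transcripts are within $L\gamma\sqrt N/(2\sigma)\le0.01$ in total variation.

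Running the algorithm on the simulation therefore estimates $\|G_W\|_\infty$ to within $2\varepsilon$ with probability at least $0.65$. Lemma 3 gives $4N/L\ge c_1\min\{d,J/(2\varepsilon)\}$. Since $L\ge r/(68J)$ and $J\le6\Lambda$, the theorem follows. ∎

### 4.2 Optimality of Theorem 1

Classical methods match Theorem 1 up to logarithmic factors. We include a proof so that the noise is accounted for.

**Theorem 5.** *There is a universal constant $C_2$ such that, for $r,d\ge1$, $\varepsilon\in(0,1/4]$ and $\sigma\le(\varepsilon/(rd))^{C_2}$,*
$$
N(r,d,\varepsilon,\sigma)\le C\,r\,\min\left\{d,\ \frac{\log(2rd)}\varepsilon\right\}.
$$

*Proof.* An impulse on each channel measures every tap in $(r+1)d$ timesteps, with expected $\mathcal H_\infty$ error at most $\sigma(r+1)d$. Markov's inequality gives the first bound. For the second, we may assume $\varepsilon\ge1/d$.

*The section length.* We use the Fejér–Korovkin kernel. Choose $\theta_0$ and unit vectors $u,v$ with $v^*G(e^{i\theta_0})u=\|G\|_\infty$, and let $f(\theta)=\operatorname{Re}v^*G(e^{i\theta})u$. Bernstein's inequality gives $|f''|\le r^2$, so $f(\theta_0+\theta)\ge\|G\|_\infty-r^2\theta^2/2$.

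Let $w\in\mathbb R^n$ be the unit vector with $w_t\propto\sin\frac{\pi(t+1)}{n+1}$. The density $\mathcal K(\theta)=|\sum_tw_te^{it\theta}|^2/(2\pi)$ satisfies $\int\mathcal K\cos\theta=\cos\frac\pi{n+1}$. Test $T_n(G)$ on the signals $w_te^{it\theta_0}u$ and $w_te^{it\theta_0}v$, and use $\theta^2\le\frac{\pi^2}2(1-\cos\theta)$:
$$
\|T_n(G)\|\ge\int_{-\pi}^\pi\mathcal K(\theta)f(\theta_0+\theta)\,d\theta\ge\|G\|_\infty-\frac{13r^2}{n^2}.
$$
Since also $\|T_n(G)\|\le\|G\|_\infty$, it suffices to take $n=\lceil6r/\sqrt\varepsilon\rceil$ and estimate $\|T_n(G)\|$ to within $\varepsilon/2$.

*The iteration.* Reversing the block rows of $T_n(G)$ gives a symmetric matrix $H$ of size $D=nd$. One experiment of length $n$, read backwards in time, computes $Hx$ for a unit vector $x$, up to noise. Draw $x_0$ uniformly from the unit sphere. With probability at least $0.9$, its overlap with a fixed eigenvector of largest absolute eigenvalue is at least $1/(10\sqrt D)$.

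Given $\varepsilon/6\le\delta\le\tau\le1$, we distinguish $\|H\|\le\tau$ from $\|H\|\ge\tau+\delta$ by running $K=\lceil C\log(D/\varepsilon)/\sqrt\delta\rceil$ steps of the Chebyshev recurrence
$$
x_{-1}=0,\qquad x_{l+1}=\frac2\tau Hx_l-x_{l-1}+e_l .
$$
Here $e_l$ is the rescaled noise of the experiment with input $x_l/\|x_l\|$. For $C_2$ large, with probability at least $0.99$, every experiment in the procedure has $\|e_l\|\le\|x_l\|/(40\sqrt D(K+1)^3)$.

Define $a\ge0$ by $\cosh a=\max\{1,\|H\|/\tau\}$. The Chebyshev polynomials of the second kind satisfy $\|\mathcal U_l(H/\tau)\|\le(l+1)e^{la}$ and $|\mathcal U_l(\pm\cosh a)|\ge e^{la}$, and
$$
x_l=\mathcal U_l(H/\tau)x_0+\sum_{s<l}\mathcal U_{l-1-s}(H/\tau)e_s .
$$
By induction, $\|x_l\|\le2(l+1)e^{la}$ and the sum has norm at most $e^{la}/(20\sqrt D)$. If $\|H\|\le\tau$, then $\|x_K\|\le2(K+1)$. If $\|H\|\ge\tau+\delta$, then $a\ge\sqrt\delta$ and $\|x_K\|\ge e^{Ka}/(20\sqrt D)>2(K+1)$.

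Starting from $[0,1]$, apply this test with $[\tau,\tau+\delta]$ equal to the middle third of the current interval, and discard the outer third that it excludes. Stop when the length is at most $\varepsilon/2$. The costs form a geometric series, with total $O(\varepsilon^{-1/2}\log(2rd))$ experiments of length $n$. ∎

## 5 Comparison to FIR Identification

At the noise level of Theorem 5, $(r+1)d$ timesteps identify $G$ to $\mathcal H_\infty$ error $\varepsilon$. This is optimal up to a constant when $\varepsilon\le c/\sqrt{\log 2r}$, even without noise. To see this, draw the taps as $a$ times a standard Gaussian vector in the space of symmetric tap sequences, which has dimension $(r+1)d(d+1)/2$. The usual net bound gives $\|G\|_\infty\le1$ with probability $0.9$ for $a=c/\sqrt{rd\log2r}$. A timestep reveals $d$ linear functionals. After $rd/4$ timesteps, the conditional law is therefore still $a$ times a standard Gaussian on a subspace of at least half the dimension. With probability $0.9$, any estimate then has Frobenius error at least $ca\sqrt{rd^2}$, and hence $\mathcal H_\infty$ error at least $ca\sqrt{rd}$.

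For such $\varepsilon$ and $\sigma$, Theorems 1 and 5 show that, up to factors logarithmic in $rd/\sigma$,
$$
\frac{\text{timesteps for identification}}{\text{timesteps for norm estimation}}\;\approx\;\max\{1,\varepsilon d\}.
$$
There is an information-theoretic gap at coarse accuracy, and it closes at $\varepsilon\approx1/d$.

Two-tap filters, which supplied the example in [1], give the cleanest case. For $r=1$ we have $\Lambda=1$, so estimating $\|G_0+G_1z^{-1}\|_\infty$ to within $1/d$ takes $\Theta(d)$ noiseless timesteps. The norm of either tap alone can be found to that accuracy in $O(\sqrt d\log d)$ timesteps.

This case also has a consequence for matrix computation. For symmetric taps, the numerical radius of $\left[\begin{smallmatrix}0&G_0\\G_1&0\end{smallmatrix}\right]$ is $\frac12\|G_0+G_1z^{-1}\|_\infty$ [14]. By Lemma 3, for large $d$, estimating the numerical radius of a $d\times d$ contraction to within $1/d$ requires $\Omega(d)$ products with the matrix and its transpose.

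## 6 Conclusion

We determined, up to logarithmic factors, the number of timesteps needed to estimate the $\mathcal H_\infty$-norm of a reciprocal FIR system under polynomially small noise. One of two simple methods is always near-optimal: accelerated time-reversal iteration, or identification.

We did not optimize the constant in Theorem 1, which is very small. For exact observations and large $r$, we prove only $\Omega(\min\{d,r/\varepsilon\})$, and we do not know whether $\Omega(rd)$ timesteps are needed at $\varepsilon=1/d$. The trade-off at moderate noise levels is also not settled here.

## References

[1] S. Tu, R. Boczar, B. Recht. On the approximation of Toeplitz operators for nonparametric $\mathcal H_\infty$-norm estimation. arXiv:1709.10203.

[2] B. Wahlberg, M. B. Syberg, H. Hjalmarsson. Non-parametric methods for $\mathcal L_2$-gain estimation using iterative experiments. *Automatica* 46, 2010.

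[3] C. R. Rojas, T. Oomen, H. Hjalmarsson, B. Wahlberg. Analyzing iterations in identification with application to nonparametric $\mathcal H_\infty$-norm estimation. *Automatica* 48, 2012.

[4] T. Oomen, R. van der Maas, C. R. Rojas, H. Hjalmarsson. Iterative data-driven $\mathcal H_\infty$ norm estimation of multivariable systems with application to robust active vibration isolation. *IEEE Trans. Control Syst. Technol.* 22, 2014.

[5] A. Koch, J. M. Montenbruck, F. Allgöwer. Sampling strategies for data-driven inference of input-output system properties. arXiv:1910.08919.

[6] A. Böttcher, S. M. Grudsky. *Toeplitz Matrices, Asymptotic Linear Algebra, and Functional Analysis*. Birkhäuser, 2000.

[7] S. Tu, R. Boczar, B. Recht. Minimax lower bounds for $\mathcal H_\infty$-norm estimation. arXiv:1809.10855.

[8] J. Kuczyński, H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.* 13, 1992.

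[9] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.

[10] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. arXiv:1911.02212.

[11] C. Chen, J. Urschel. Estimating the numerical range with a Krylov subspace. arXiv:2411.19165.

[12] D. Halikias, M. E. Hochstenbach, A. Townsend. Transpose-free linear algebra. arXiv:2606.01335.

[13] V. Guruswami, C. Xing. List decoding Reed–Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. *STOC*, 2013.

[14] O. Hirzallah, F. Kittaneh, K. Shebrawi. Numerical radius inequalities for certain $2\times2$ operator matrices. *Integral Equations Operator Theory* 71, 2011.

[15] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[16] K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 2001.

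[17] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.

## Appendix: Proof of Lemma 2

Write $\mathcal W(m,f)$ for the law of $W=X^{\mathsf T}X$, where $X$ is an $f\times m$ standard Gaussian matrix and $f\ge m$. We use three standard facts.

- **(W1)** [15, Theorem 3.2.10] Partition $W$ along a fixed orthogonal decomposition with dimensions $m-a$ and $a$. The Schur complement of the first block has law $\mathcal W(a,f-m+a)$ and is independent of the first block row. Its inverse is the second diagonal block of $W^{-1}$. Also, for a fixed unit vector $x$, we have $Wx=\chi^2x+\chi g$, where $\chi^2\sim\chi_f^2$ and $g$ is an independent standard Gaussian vector in $x^\perp$.
- **(W2)** [16, Theorem II.13] Each of the bounds $s_{\min}(X)\ge\sqrt f-\sqrt m-t$ and $s_{\max}(X)\le\sqrt f+\sqrt m+t$ fails with probability at most $e^{-t^2/2}$.
- **(W3)** [17, Proposition 10.4] If $f=m+q-1$, $q\ge5$ and $t\ge1$, then $\|W^{-1}\|>t^2e^2f/q^2$ with probability at most $t^{-q}$.

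Put $\beta=10^{-8}$. Fix $\mu>0$ so small that $\eta:=10^5\mu\le1/4$ and $(1-\sqrt\mu)^{-2}\le1+\beta/2$. Let $\nu=\lfloor\mu p\rfloor$ and $\ell=\lfloor\beta q\rfloor$. We will choose $c_0\le1/2$ small in terms of $\mu$, and then $k_0$ large. The notation $o(1)$ refers to $k\to\infty$, uniformly in $p\ge k$. We identify $\mathbb R^p$ with the first $p$ coordinates of $\mathbb R^m$.

We first choose the subspaces. Write $E_j$ for the range of $U_j$, and $\|B\|_j=\|U_j^{\mathsf T}BU_j\|$.

**Proposition A.1.** *There is $c'>0$, depending only on $\mu$, such that for large $p$ the matrices $U_1,\dots,U_p$ can be chosen with the following property. Whenever $0\preceq Q\preceq60I$ and $\operatorname{tr}Q\le c'\mu p$, at least $0.99p$ indices satisfy $\|Q\|_j\le10^4\mu$.*

*Proof.* Draw the $U_j$ independently and uniformly. Put $c'=\mu/(200\log(3/\sqrt\mu))$ and $a=\lfloor c'p\rfloor$. For a fixed unit vector $u$, concentration on the sphere gives $\|U_j^{\mathsf T}u\|\le5\sqrt\mu$ except with probability $e^{-7\mu p}$.

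Fix $V\in\mathbb R^{p\times a}$ with orthonormal columns. A $1/2$-net of the unit sphere in its range, of size at most $5^a$, gives $\|U_j^{\mathsf T}V\|\le10\sqrt\mu$ except with probability $e^{-\mu p}$. This bound fails for at least $p/100$ indices with probability at most $2^pe^{-\mu p^2/100}$.

The set of all such $V$ has a $\sqrt\mu$-net in operator norm of size at most $(3/\sqrt\mu)^{pa}\le e^{\mu p^2/200}$. By a union bound, there is a choice of the $U_j$ for which every $V$ has $\|U_j^{\mathsf T}V\|\le11\sqrt\mu$ for at least $0.99p$ indices. Finally, $Q$ has at most $a$ eigenvalues above $\mu$, so $Q\preceq\mu I+60VV^{\mathsf T}$ for some $V$. ∎

**The two laws.** Let $P_0=\mathcal W(m,m+q-1)$. For a unit vector $v\in\mathbb R^p$, (W1) shows that $v^{\mathsf T}Zv$ is distributed as $\zeta:=q/\chi_q^2$. Define
$$
\frac{dP^v}{dP_0}=\frac{(v^{\mathsf T}Zv)^\ell}{\mathbb E\zeta^\ell}.
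$$
Let $P_1$ be the mixture of the $P^v$, where $j$ is uniform and $v$ is uniform on the unit sphere of $E_j$.

**Separation.** Under $P_0$, (W1) gives
$$
qZ^{-1}\sim\mathcal W(p,p+q-1),\qquad q(U_j^{\mathsf T}ZU_j)^{-1}\sim\mathcal W(\nu,\nu+q-1).
$$
By (W2) and (W3), with probability $1-o(1)$ we have $\|W\|\le9m$, $\|W^{-1}\|\le60m/q^2$ and $\|Z\|\le60$. Integrating (W3) also gives $\mathbb E\|Z\|\le20$. By (W2) with $t=\sqrt\nu$, we have $\max_j\|Z\|_j\le(1-\sqrt\mu)^{-2}\le1+\beta/2$, except with probability $pe^{-\nu/2}=o(1)$.

For $P^v$, write $W=W^\circ+\tau vv^{\mathsf T}$ with $\tau=1/(v^{\mathsf T}W^{-1}v)$. Under $P_0$, the variable $\tau\sim\chi_q^2$ is independent of $W^\circ\succeq0$, by (W1). The law $P^v$ only replaces $\tau$ by $\tau'\sim\chi^2_{q-2\ell}$. Couple the two so that $\tau'\le\tau$. With probability $1-o(1)$, we have $\tau'\ge\tau/2$ and $q/\tau'\ge1+2\beta$. The new matrix then lies between $W/2$ and $W$, and has $v^{\mathsf T}Zv\ge1+2\beta$. This proves part 1.

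**The effect of a query.** From now on, probabilities refer to $P_0$. By conditioning on its random seed and applying Gram–Schmidt, we may assume that the algorithm is deterministic and makes $t_*=\lfloor c_0m\rfloor$ orthonormal queries $x_1,x_2,\dots$. Let $\mathcal F_t$ be the history after $t$ queries.

Start with $W_0=W$, $Q_0=0$, and the inclusion $R_0:\mathbb R^p\to\mathbb R^m$. For the next query $x=x_{t+1}$, write $W_tx=\chi^2x+\chi g$ with $g\perp x$, and put $a=R_t^{\mathsf T}x$. Define
$$
W_{t+1}=W_t-\frac{W_txx^{\mathsf T}W_t}{\chi^2},\qquad R_{t+1}=R_t-\Big(x+\frac g\chi\Big)a^{\mathsf T},\qquad Q_{t+1}=Q_t+\frac{q\,aa^{\mathsf T}}{\chi^2}.\tag{5}
$$
The matrices $W-W_t$, $R_t$ and $Q_t$ are determined by $\mathcal F_t$. Induction with (W1), as in [10], shows that given $\mathcal F_t$, the matrix $W_t$ has law $\mathcal W(m-t,m+q-1-t)$ on $\{x_1,\dots,x_t\}^\perp$. In particular, $\chi^2$ has $m+q-1-t\ge m/2+2$ degrees of freedom, and $g$ is an independent standard Gaussian vector of dimension $m-t-1$.

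The range of $R_t$ lies in $\{x_1,\dots,x_t\}^\perp$. Block inversion gives $Z=Q_t+qR_t^{\mathsf T}W_t^{-1}R_t$, with the inverse taken on that subspace. Put $\Sigma_t=R_t^{\mathsf T}R_t$. For a unit vector $v$, it follows that given $\mathcal F_t$,
$$
v^{\mathsf T}Zv\ \text{ is distributed as }\ y_t+s_t\zeta,\qquad y_t=v^{\mathsf T}Q_tv,\quad s_t=v^{\mathsf T}\Sigma_tv.\tag{6}
$$
The likelihood ratio of $\mathcal F_t$ under $P^v$ is therefore $\Phi(y_t,s_t)$, where $\Phi(y,s)=\mathbb E(y+s\zeta)^\ell/\mathbb E\zeta^\ell$. We have
$$
0\le\partial_s\log\Phi\le\ell/s,\qquad0\le\partial_y\log\Phi\le\ell/s.\tag{7}
$$
The first bound uses $s\zeta\le Y:=y+s\zeta$. The second uses $\mathbb EY^\ell\ge\mathbb EY^{\ell-1}\,\mathbb EY\ge s\,\mathbb EY^{\ell-1}$.

Let $L_t^j$ be the average of $\Phi(y_t,s_t)$ over the unit sphere of $E_j$. It is a martingale with $L_0^j=1$. Let $\pi_t^j$ be the probability measure on this sphere with density proportional to $\Phi(y_t,s_t)$. Call $j$ *$\eta$-calm* at time $t$ if $\|Q_t\|_j\le\eta$ and $\|\Sigma_t-I\|_j\le\eta$. Let $\tau_j$ be the first time at which $j$ is not $\eta$-calm. We show that most indices stay calm, and that little is learned about a calm index.

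**Proposition A.2.** $\frac1p\sum_j\mathbb P(\tau_j\le t_*)\le0.05$.

*Proof.* By (6), $\Sigma_t\preceq\mathbb E[Z\mid\mathcal F_t]$, so $\mathbb E\|a\|^2\le\mathbb E\|\Sigma_t\|\le20$. Since $\mathbb E[\chi^{-2}\mid\mathcal F_t]\le2/m$, (5) gives $\mathbb E\operatorname{tr}Q_{t_*}\le160c_0p$. Also $Q_{t_*}\preceq Z$. For $c_0$ small, Proposition A.1 therefore applies to $Q_{t_*}$ with probability at least $0.98$. As $Q_t$ increases, at least $0.99p$ indices then have $\|Q_t\|_j\le10^4\mu$ at all times.

To control $\Sigma_t$, fix a unit vector $v$. By (6), the left sides of
$$
\frac{\mathbb E_\zeta(y_t+s_t\zeta)^p}{\mathbb E\zeta^p}\ge s_t^p,\qquad
\frac{\mathbb E_\zeta(y_t+s_t\zeta)^{-p}}{\mathbb E\zeta^{-p}}\ge\Big(s_t+\frac32y_t\Big)^{-p}
$$
are nonnegative martingales starting at one. The second inequality is Jensen's inequality for the law of $\zeta$ reweighted by $\zeta^{-p}$, under which $1/\zeta$ has mean $(q+2p)/q=3/2$. By the maximal inequality, except with probability $2(1+3\mu)^{-p}$,
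$$
1-3\mu-\tfrac32y_t\le s_t\le1+3\mu\quad\text{for all }t .
$$
Apply this on a $1/4$-net of the sphere of $E_j$. The failure probability is at most $2\cdot9^{\mu p}(1+3\mu)^{-p}=o(1)$. Outside that event, $\|\Sigma_t-I\|_j\le6\mu+3\|Q_t\|_j$ for all $t$, which is at most $\eta$ when $\|Q_t\|_j\le10^4\mu$. ∎

**Proposition A.3.** *If $j$ is $2\eta$-calm at time $t$, then $\Gamma:=\|\mathbb E_{v\sim\pi_t^j}vv^{\mathsf T}\|\le2/\nu$.*

*Proof.* Work in $E_j$, and let $Q$ and $\Delta$ be the compressions of $Q_t$ and $\Sigma_t-I$. Let $e$ be a unit vector with $\mathbb E\langle e,v\rangle^2=\Gamma$. The spherical gradient of the log-density is the tangential part of $\alpha_1(v)Qv+\alpha_2(v)\Delta v$, where $0\le\alpha_1,\alpha_2\le4\ell$ by (7) and $s_t\ge1/2$. The spherical Laplacian of $\langle e,v\rangle^2/2$ is $1-\nu\langle e,v\rangle^2$. Integration by parts gives
$$
\nu\Gamma-1=\mathbb E\Big[\langle e,v\rangle\,\big\langle e-\langle e,v\rangle v,\ \alpha_1Qv+\alpha_2\Delta v\big\rangle\Big].
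$$
Expanding gives four terms. By Cauchy–Schwarz, each is at most $4\ell\cdot2\eta\cdot\Gamma$. Since $32\ell\eta\le0.128\mu p\le\nu/2$, the claim follows. ∎

**Proposition A.4.** *If $j$ is $\eta$-calm at time $t<t_*$, then $\rho=L_{t+1}^j/L_t^j$ satisfies $\mathbb E[\rho^2\mid\mathcal F_t]\le1+C/(\mu^2m)$.*

*Proof.* Condition on $\mathcal F_t$, and write $\chi$ as the norm of a standard Gaussian vector. Then $\rho$ is a function of that vector and $g$, with mean one. We bound its gradient and apply the Gaussian Poincaré inequality $\operatorname{Var}\rho\le\mathbb E\|\nabla\rho\|^2$.

Calmness gives $\|U_j^{\mathsf T}a\|^2\le\|\Sigma_t\|_j\le2$. For a unit vector $v\in E_j$, put $\alpha=\langle a,v\rangle$. By (5), $y_{t+1}$ does not depend on $g$, and
$$
\nabla_gs_{t+1}=-\frac{2\alpha}\chi R_{t+1}v,\qquad\partial_\chi s_{t+1}=\frac{2\alpha\langle R_{t+1}v,g\rangle}{\chi^2},\qquad\partial_\chi y_{t+1}=-\frac{2q\alpha^2}{\chi^3}.\tag{8}
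$$

Let $\mathcal G$ be the event that $\chi^2\ge m/4$, $\|g\|^2\le2m$, and $j$ is $2\eta$-calm at time $t+1$. When $\chi^2\ge m/4$, we have $\|Q_{t+1}-Q_t\|_j\le32/k\le\eta$. With $w=R_t^{\mathsf T}g$,
$$
\Sigma_{t+1}-\Sigma_t=-\frac{aw^{\mathsf T}+wa^{\mathsf T}}\chi+\Big(\frac{\|g\|^2}{\chi^2}-1\Big)aa^{\mathsf T}.
$$
The vector $U_j^{\mathsf T}w$ is Gaussian, with dimension at most $m/k$ and covariance at most $2I$. The degrees of freedom of $\|g\|^2$ and $\chi^2$ differ by $q=4m/k$. For large $k$, Gaussian and chi-square tail bounds therefore give $\mathbb P(\mathcal G^c)\le Ce^{-c\eta^2m}$.

On $\mathcal G$, differentiating under the average over $v$ gives
$$
\nabla\rho=\rho\;\mathbb E_{v\sim\pi_{t+1}^j}\big[(\partial_y\log\Phi)\nabla y_{t+1}+(\partial_s\log\Phi)\nabla s_{t+1}\big].
$$
By Proposition A.3, both $\alpha$ and $\langle R_{t+1}v,u\rangle$, for any unit vector $u$, have second moment at most $4/\nu$ under $\pi_{t+1}^j$. Now (7), (8) and Cauchy–Schwarz yield
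$$
\|\nabla\rho\|\le\frac{C\rho\,\ell}{\nu\sqrt m}\le\frac{C\rho}{\mu\sqrt m}\qquad\text{on }\mathcal G.
$$

Off $\mathcal G$, a crude bound suffices. Put $B=1+(m+\|g\|^2)/\chi^2$. Then $y_{t+1}+s_{t+1}\le CB$, and the derivatives in (8) have norm at most $CB^2$. Both partial derivatives of $\Phi(y,s)$ are at most $2\ell(y+s)^{\ell-1}$, and calmness gives $L_t^j\ge2^{-\ell}$. Hence $\|\nabla\rho\|\le(CB)^{\ell+1}$. Chi-square moments give $\mathbb EB^l\le C^l$ for $l\le m/16$, so $\mathbb E\|\nabla\rho\|^4\le e^{Cp}$. Since $p=m/k$, Cauchy–Schwarz gives, for large $k$,
$$
\mathbb E\big[\|\nabla\rho\|^2\mathbf 1_{\mathcal G^c}\big]\le Ce^{Cp-c\eta^2m}\le1/m .
$$
The Poincaré inequality now reads $\mathbb E\rho^2-1\le C\,\mathbb E\rho^2/(\mu^2m)+1/m$. Rearranging proves the claim. ∎

**Indistinguishability.** Iterating Proposition A.4 up to the stopping time gives
$$
\mathbb E\big(L^j_{t_*\wedge\tau_j}-1\big)^2\le e^{Cc_0/\mu^2}-1\le10^{-4}
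$$
for $c_0$ small. Therefore $\mathbb E(1-L^j_{t_*})_+\le0.01+\mathbb P(\tau_j\le t_*)$. The likelihood ratio of the whole history under $P_1$ is $\frac1p\sum_jL_{t_*}^j$. By convexity and Proposition A.2, the total variation distance between the two histories is
$$
\mathbb E\Big(1-\frac1p\sum_jL_{t_*}^j\Big)_+\le0.01+0.05<0.1 .
$$
This proves part 2 of Lemma 2. ∎
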